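# When Unlearning Is Unavoidable: U-Shaped Learning from Random Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baliga, Case, Merkle, Stephan and Wiehagen proved that a learner in Gold's model never has to give up a correct hypothesis. But Gold's model does not even admit the class of regular languages. The usual remedy is to draw the examples at random from a probabilistic grammar. We show that this remedy has to be paid for with unlearning.

Let the examples be independent, and let the family of possible sources be *flexible*: for each language to be learned, the family's sources for that language approximate every distribution on it. Probabilistic finite automata and context-free grammars give such families. Our first main result is that a flexible family can be learned with a bounded number of deep dips in the learning curve, for each language, exactly when its languages satisfy Angluin's tell-tale condition. Thus any learner of the finite-state sources has, for every infinite regular language and every $k$, a source on which its probability of being right goes $k$ times from nearly 1 to nearly 0 and back.

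The second main result concerns computable learners of flexible families. A bound on the dips yields exactly the classes that are **BC**-learnable from text. A bound on the expected number of changes to a correct grammar yields exactly the **EX**-learnable classes.

The third main result is that unlearning can be necessary for efficiency even in a finite class. For sources mixing the uniform distribution on $\{0,1\}^n$ with a list of words, the best exponent of the sample complexity attainable with $k$ U-shapes is $\Theta((n/\log n)^{1/(2k+1)})$, uniformly in $k$. For these sources, $\Theta(\log n)$ U-shapes are necessary and sufficient for polynomial sample complexity.

Mathematical Subject Classification: 03D80, 68Q32, 68T05

## 1 Introduction

A learner is *U-shaped* if it first gets its target right, then gets it wrong, and finally gets it right again. Children show such a pattern, most famously when acquiring the English past tense. Baliga, Case, Merkle, Stephan and Wiehagen [4] asked whether this detour is needed for successful learning. They studied the question in Gold's model [17], where the learner reads a *text*, that is, an arbitrary listing of the target language. An **EX**-learner converges to one correct grammar, while a **BC**-learner merely outputs correct grammars from some point on. Their answer for Gold's own criterion was negative: every **EX**-learnable class has a non U-shaped **EX**-learner [4, Theorem 20].

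U-shapes are known to be necessary for some other criteria, among them **BC**-learning [14], vacillatory learning [9] and certain forms of memory-limited learning [8]; see [7] for a survey. When memory is unrestricted, these separations are due to computability alone. A class that can be learned from text satisfies Angluin's tell-tale condition [1], and then it has a non U-shaped learner which need not be computable. Furthermore, the separations say nothing about the regular or the context-free languages, because these classes cannot be learned from text at all.

The standard response to the latter difficulty goes back to Horning [18]; see also [2, 19]. One assumes that the examples are drawn independently from a *source* of a known kind, such as a probabilistic context-free grammar. The continued absence of a sentence then counts as evidence against it, and all context-free languages become learnable from positive data. Some assumption on the source is needed, since learning with probability one from arbitrary distributions gains nothing over learning from text [2]; see [20] for recent work on that setting.

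We ask the question of [4] in Horning's setting. There a learner has a *learning curve*, namely its probability of being right as a function of the number of examples. A *dip* is a passage of this curve from nearly 1 to nearly 0 and back. We call a learner *steady* if, for each language, the number of sufficiently deep dips is bounded over the sources for that language. Steadiness is a much weaker demand than the absence of U-shapes.

We assume that the family of sources is *flexible* (Definition 1). It suffices for this that a source stays in the family when finitely many of its sentences are made more frequent. A flexible family may be countable and known to the learner. There is even one from which a computable learner identifies all nonempty r.e. languages (Remark 5).

Our first main result (Theorem 9) says that a flexible family has a steady learner if and only if its languages satisfy the tell-tale condition. So, on flexible families, *every learner that goes beyond the tell-tale condition must unlearn arbitrarily often*. This applies to the regular and to the context-free languages, and it holds for randomized and noncomputable learners too. Theorem 12 determines exactly how much the dips can be flattened by accepting a lower probability of final success.

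Our second main result (Theorems 13 and 14) identifies what computable learners can do. A flexible family has a computable steady learner if and only if its class of languages is **BC**-learnable from text. For a syntactic form of steadiness one obtains **EX**-learnability. These statements supply a converse to the theorem of [4]. That theorem shows that Gold's model can do without unlearning. Ours show that statistical learning from a flexible family, with bounded unlearning, collapses to learning from text.

Our third main result (Theorem 16) shows that unlearning also matters for classes that are learnable in Gold's model, once examples are counted. The learner has to tell a productive rule for the words of length $n$ from a mere list of such words. Suppose that $m^c$ examples are to suffice for sources of size $m$. If $k$ U-shapes are permitted, then the least possible $c$ is
$$(n/\log n)^{1/(2k+1)}$$
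up to absolute constant factors. Thus permitting a single U-shape takes the cube root of the exponent.

The closest earlier work on random data comes from the philosophy of statistics. Dembo and Peres [12] and Genin and Kelly [16] gave topological criteria for statistical learning in the limit, and Genin [15] studied methods whose chance of success never drops by much. Kelly and Mayo-Wilson [21, Proposition 2] use nested open sets to drive a learner through a chain of hypotheses, each lying in the closure of the next. We borrow this device in Proposition 8 and Remark 11. Applied to the question whether a regular language is finite, it already gives arbitrarily many changes of answer. What we believe to be new are the exact characterizations, the simulation of steady statistical learners by learners from text, and the trade-off with sample size. Our results contrast with classification, where learning curves can be made monotone at little cost [6].

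Section 2 contains the definitions and examples. Sections 3, 4 and 5 treat the three main results in turn. Section 6 discusses their meaning and their limitations.

## 2 Steady Learning

We use the notation of [4] for strings, texts, the range $\mathrm{rng}(\sigma)$ of a string and the r.e. sets $W_e$. All classes consist of nonempty r.e. subsets of $\mathbb N$. Words are identified with numbers, and logarithms are binary.

A *learner* $M$ maps strings to indices. It may also depend measurably on an infinite sequence of fair coin tosses, which is fixed during a run. It is *computable* if it is computed by a Turing machine that has access to the coins and halts with probability 1 on every string. Learners need not be computable unless this is stated. However, the terms **EX**-*learnable* and **BC**-*learnable* always refer to deterministic computable learners and to texts.

We say that $M$ *conjectures* $L$ on $\sigma$ iff $W_{M(\sigma)}=L$. A *U-shape* on a text for $L$ is a step from a prefix on which $M$ conjectures $L$ to the next prefix, on which it does not.

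A *tell-tale* for $L$ in $\boldsymbol C$ is a finite set $D\subseteq L$ such that no $L'\in\boldsymbol C$ satisfies $D\subseteq L'\subsetneq L$. The class $\boldsymbol C$ satisfies the *tell-tale condition* iff each of its members has a tell-tale in $\boldsymbol C$.

Let $P(L)$ be the set of probability distributions whose support is contained in $L$. It is a complete metric space under $d(\mu,\nu)=\frac12\sum_x|\mu(x)-\nu(x)|$. A distribution is *simple* iff it has finite support and rational values. The simple members of $P(L)$ are dense in it. A *source for* $L$ is a distribution whose support is exactly $L$. With probability 1, independent examples from such a source form a text for $L$.

**Definition 1.** *A* family of sources for $\boldsymbol C$ *is a union $\boldsymbol S$ of nonempty sets $\boldsymbol S_L$, $L\in\boldsymbol C$, where $\boldsymbol S_L$ consists of sources for $L$. It is* flexible *iff $\boldsymbol S_L$ is dense in $P(L)$ for every $L\in\boldsymbol C$.*

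For flexibility it is enough that
$$(1-\delta)\rho+\delta\mu\in\boldsymbol S_L\quad\text{for all }\mu\in\boldsymbol S_L,\ \text{simple }\rho\in P(L)\text{ and rational }\delta\in(0,1).\tag{1}$$

Let $X[t]$ be the string of the first $t$ examples. We write $\Pr_\nu$ for probability over the learner's coins and independent examples drawn from $\nu$. For a given learner $M$, put
$$\pi_L(\nu,t)=\Pr\nolimits_\nu[W_{M(X[t])}=L].$$

**Definition 2.** *The* curve *of $M$ on a source $\mu$ for $L$ is the function $t\mapsto\pi_L(\mu,t)$. The learner* learns $\boldsymbol S$ *iff its curve tends to $1$ on every source in $\boldsymbol S$.*

*Let $0<\beta<\alpha<1$. The curve has $k$* $(\alpha,\beta)$-dips *iff there are times $t_0<t_1<\dots<t_{2k}$ such that its value at $t_j$ is above $\alpha$ for even $j$ and below $\beta$ for odd $j$. For $0<\varepsilon<1/2$, the $(1-\varepsilon,\varepsilon)$-dips are called* $\varepsilon$-dips.

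*A learner of $\boldsymbol S$ is* steady *iff for every $L\in\boldsymbol C$ there are $k$ and $\varepsilon$ such that none of its curves on $\boldsymbol S_L$ has $k$ $\varepsilon$-dips.*

Two standard estimates will be used. If an event $E$ depends only on the coins and the first $t$ examples, then
$$|\Pr\nolimits_\mu(E)-\Pr\nolimits_\nu(E)|\le t\cdot d(\mu,\nu).\tag{2}$$
In particular, $\pi_L(\nu,t)$ is continuous in $\nu$. Furthermore, let $f_t(x)$ be the relative frequency of $x$ in $X[t]$. By Hoeffding's inequality,
$$\Pr\nolimits_\mu\big[(\exists x<t)\ |f_t(x)-\mu(x)|>t^{-1/4}\big]\le 2t\,e^{-2\sqrt t}.\tag{3}$$
These bounds are summable. So, with probability 1, the event in (3) occurs for only finitely many $t$.

The following remarks relate steadiness to U-shapes and provide the main examples.

**Remark 3.** Let a deterministic learner make at most $k$ U-shapes on each text for $L$. Then no source for $L$ gives it $k+1$ $\varepsilon$-dips, where $\varepsilon=1/(2k+3)$. If $k=0$, its curves on the sources for $L$ are nondecreasing.

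Indeed, $k+1$ such dips give $2k+3$ events, each of which fails with probability less than $\varepsilon$. With positive probability all of them occur and the examples form a text for $L$. On this text there are $k+1$ U-shapes. If $k=0$, then being right at time $t$ almost surely entails being right at time $t+1$.

**Remark 4.** A *context-free source* is given by a context-free grammar with positive rational rule probabilities whose derivations terminate with probability 1. It is a *finite-state source* if the grammar is right-linear. These sources form flexible families for the nonempty context-free and regular languages, respectively. Both families have a computable learner. The learnability is in essence due to Horning [18] and Angluin [2].

To obtain a source for a given language, take a grammar without useless symbols. For each nonterminal, select the top rule of a derivation tree of least height, and give the selected rules probabilities close to 1. The matrix of expected numbers of nonterminal children is then close to a nilpotent matrix. Hence its spectral radius is below 1, and derivations terminate almost surely. Adding a new start symbol gives (1).

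For learnability, list all pairs $(G,b)$ of a context-free grammar and a positive integer. For $x\in L(G)$, let $\ell_G(x)$ be the least number of steps in a derivation of $x$. The pair *passes* at time $t$ iff $L(G)$ contains the examples seen so far and
$$f_t(x)\ge 2^{-b\ell_G(x)}-t^{-1/4}\quad\text{for all }x\in L(G)\text{ with }x<t.$$
The learner outputs the grammar of the first passing pair among the first $t$ pairs, and a default index if there is none.

Call the pair *true* for a source $\mu$ iff $\mu$ is a source for $L(G)$ and $\mu(x)\ge2^{-b\ell_G(x)}$ on $L(G)$. Every context-free source has a true pair. By (3), with probability 1, each true pair passes at almost all times and each other pair fails at almost all times. So the learner converges to the grammar of the first true pair.

**Remark 5.** The class of all nonempty r.e. languages has a flexible family with a computable learner. This is a stochastic counterpart of Gold's theorem on primitive recursive texts [17].

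For a proof, let $z_e(x)=2^{-x-s}$ if $x$ first enters $W_e$ at stage $s$, and let $z_e(x)=0$ if $x\notin W_e$. Take all distributions $\mu$ for which there are $e$ and an integer $b\ge1$ with
$$z_e(x)/b\le\mu(x)\le b\,z_e(x)\quad\text{for all }x.$$
Such a $\mu$ is a source for $W_e$. The family contains the normalization of every nonzero $z_e$ and satisfies (1).

Let $z_{e,t}(x)$ be the value found in $t$ stages, so that $0\le z_e(x)-z_{e,t}(x)\le2^{-t}$. Let $(e,b)$ pass at time $t$ iff, for all $x<t$,
$$z_{e,t}(x)/b-t^{-1/4}\le f_t(x)\le b\,(z_{e,t}(x)+2^{-t})+t^{-1/4}.$$
As in Remark 4, the first passing pair almost surely converges to the first pair that witnesses the membership of $\mu$ in the family.

**Remark 6.** Flexibility cannot simply be omitted from our characterizations. Every family with just one source $\mu_L$ for each language has a steady learner.

To see this, choose $b_0$ so that the bounds in (3) for $t\ge b_0$ sum to at most $1/2$. List the pairs $(L,b)$ with $b\ge b_0$. Discard $(L,b)$ for good if at some time $t\ge b$ there is an $x<t$ with $|f_t(x)-\mu_L(x)|>t^{-1/4}$. Conjecture the language of the first remaining pair.

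On $\mu_L$, almost surely every pair for another language is discarded and some pair for $L$ is not. So the family is learned. With probability at least $1/2$, the first pair for $L$ is never discarded, and then there is no U-shape. A $\frac16$-dip would give a U-shape with probability greater than $1/2$, so there is no such dip.

## 3 The Limits of Steady Learning

A learner from text has a locking sequence for every language it learns [5]. A learner of a flexible family need not have anything of the kind. We show that steadiness restores a weak substitute.

**Definition 7.** *An* anchor *for $M$ and $L$ is a triple $(O,s,\beta)$, where $O$ is a nonempty open subset of $P(L)$, $s\in\mathbb N$ and $\beta>0$, such that $\pi_L(\nu,t)\ge\beta$ for all $\nu\in O$ and $t\ge s$.*

The inequality is required on all of $O$, including distributions whose support is a proper subset of $L$.

**Proposition 8.** *Let $\boldsymbol S_L$ be dense in $P(L)$ and let $0<\beta<\alpha<1$. Assume that every curve of $M$ on $\boldsymbol S_L$ is eventually above $\alpha$. Then every nonempty open $O\subseteq P(L)$ satisfies at least one of the following.*

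*(a) There is an anchor $(O',s,\beta)$ for $M$ and $L$ with $O'\subseteq O$.*

*(b) For every $k$, the curve of $M$ on some source in $\boldsymbol S_L\cap O$ has $k$ $(\alpha,\beta)$-dips.*

**Proof.** Assume that (a) fails. Starting from $O_{-1}=O$ and $t_{-1}=0$, we choose increasing times $t_j$ and decreasing nonempty open sets $O_j$.

If $j$ is even, pick $\mu\in\boldsymbol S_L\cap O_{j-1}$ and $t_j>t_{j-1}$ with $\pi_L(\mu,t_j)>\alpha$. Let
$$O_j=\{\nu\in O_{j-1}:\pi_L(\nu,t_j)>\alpha\}.$$
If $j$ is odd, use the fact that $(O_{j-1},t_{j-1}+1,\beta)$ is not an anchor. It gives a time $t_j>t_{j-1}$ for which
$$O_j=\{\nu\in O_{j-1}:\pi_L(\nu,t_j)<\beta\}$$
is nonempty. In both cases $O_j$ is open by (2). By density, $O_{2k}$ contains a member of $\boldsymbol S_L$, and this source is as required in (b). □

We can now state the first main result.

**Theorem 9.** *Let $\boldsymbol S$ be a flexible family for $\boldsymbol C$. The following are equivalent.*

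*(a) $\boldsymbol C$ satisfies the tell-tale condition.*

*(b) $\boldsymbol S$ has a deterministic learner all of whose curves on $\boldsymbol S$ are nondecreasing.*

*(c) $\boldsymbol S$ has a steady learner.*

*Moreover, let $L\in\boldsymbol C$ have no tell-tale in $\boldsymbol C$, and let $M$ be any learner of $\boldsymbol S$. Then, for all $k$ and $0<\varepsilon<1/2$, the sources in $\boldsymbol S_L$ on which $M$ has $k$ $\varepsilon$-dips form a dense open subset of $\boldsymbol S_L$.*

In a class containing all nonempty finite languages, no infinite language has a tell-tale. Together with Remark 4, this gives the following corollary.

**Corollary 10.** *Let $M$ learn the finite-state sources. For every infinite regular language $L$, every $k$ and every $0<\varepsilon<1/2$, there is a finite-state source for $L$ on which $M$ has $k$ $\varepsilon$-dips. It can be chosen arbitrarily close to any given source for $L$. The same holds for context-free sources and infinite context-free languages.*

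**Proof of the theorem.** Clearly (b) implies (c). The rest follows from three claims.

*Claim 1.* If (a) holds, there is a deterministic learner that converges to a correct index, without U-shapes, on every text for a member of $\boldsymbol C$. It conjectures only $\emptyset$ and members of $\boldsymbol C$.

This is the familiar conservative learner. List $\boldsymbol C$ without repetitions as $L_0,L_1,\dots$, with tell-tales $D_0,D_1,\dots$. Begin with $\emptyset$. Whenever the current conjecture fails to contain the data $\mathrm{rng}(\sigma)$, move to the first $L_i$ with $D_i\subseteq\mathrm{rng}(\sigma)\subseteq L_i$, if there is one. In all other cases keep the current index.

On a text for $L_h$, the conjecture $L_h$ is never given up. If some other $L_i$ is conjectured, then $D_i\subseteq L_h$, hence $L_h\not\subseteq L_i$. So the data eventually rule out $L_i$ for good. Once $D_h$ has appeared, every conjecture contradicted by the data is replaced by some $L_i$ with $i\le h$. Thus $L_h$ is reached. This proves the claim, and (a) implies (b) by Remark 3.

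*Claim 2.* If $M$ learns $\boldsymbol S$ and has an anchor for $L\in\boldsymbol C$, then $L$ has a tell-tale in $\boldsymbol C$.

Let $(O,s,\beta)$ be the anchor and let $D$ be the support of a simple member of $O$. Suppose that $D\subseteq L'\subsetneq L$ for some $L'\in\boldsymbol C$. Then $O\cap P(L')$ is nonempty and open in $P(L')$, so it contains some $\nu\in\boldsymbol S_{L'}$. Now $\pi_{L'}(\nu,t)$ tends to 1, whereas $\pi_L(\nu,t)\ge\beta$ for all $t\ge s$. This is impossible, since the two events are disjoint. Hence $D$ is a tell-tale.

*Claim 3.* A steady learner of $\boldsymbol S$ has an anchor for every $L\in\boldsymbol C$.

Take $k$ and $\varepsilon$ from Definition 2. Apply Proposition 8 with $O=P(L)$, $\alpha=1-\varepsilon$ and $\beta=\varepsilon$. Its second alternative is excluded, so the first one holds.

By Claims 2 and 3, (c) implies (a). Finally, let $L$ have no tell-tale and let $M$ learn $\boldsymbol S$. By Claim 2 there is no anchor for $M$ and $L$. So Proposition 8 gives sources with $k$ $\varepsilon$-dips in every nonempty open subset of $P(L)$. Having $k$ $\varepsilon$-dips is an open condition by (2). □

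**Remark 11.** The three stages of overregularization, namely a memorized list, a general rule and the rule with an exception, can also be forced. Let $M$ learn the finite-state sources, let $L$ be infinite and regular, let $F\subseteq L$ be finite and nonempty, and let $0<\varepsilon<1/2$. Then there are $x\in L\setminus F$ and a finite-state source for $L\setminus\{x\}$ on which $M$ conjectures first $F$, later $L$ and still later $L\setminus\{x\}$, each with probability above $1-\varepsilon$. So the ungrammatical form $x$ is rejected, then accepted, then rejected again.

For a proof, use a finite-state source for $F$ to find $t_1$ such that the open set
$$O_1=\{\nu\in P(L):\pi_F(\nu,t_1)>1-\varepsilon\}$$
is nonempty. It contains a finite-state source for $L$. Hence, for some $t_2>t_1$, the open set
$$O_2=\{\nu\in O_1:\pi_L(\nu,t_2)>1-\varepsilon\}$$
is nonempty. Take a simple $\rho\in O_2$, and take $x\in L$ outside $F$ and outside the support of $\rho$. Then $O_2\cap P(L\setminus\{x\})$ contains a finite-state source for $L\setminus\{x\}$. This source is as required, since $M$ learns it.

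One might hope to escape Theorem 9 by settling for a smaller probability of final success. We next determine exactly what this achieves.

Let $0<q<p\le1$. Call $M$ a *$(p,q)$-learner* for $\boldsymbol S$ iff both of the following hold:

- each of its curves on $\boldsymbol S$ has limit inferior at least $p$;
- for all $L\in\boldsymbol C$ and $0<\varepsilon<q$, the number of its $(p-\varepsilon,q-\varepsilon)$-dips is bounded on $\boldsymbol S_L$.

Let $\boldsymbol C^{(0)}=\boldsymbol C$, and let $\boldsymbol C^{(i+1)}$ consist of the members of $\boldsymbol C^{(i)}$ that have no tell-tale in $\boldsymbol C^{(i)}$. Iterated tell-tale conditions also appear in the characterization of list identification by Charikar, Pabbaraju and Tewari [11].

**Theorem 12.** *Let $\boldsymbol S$ be a flexible family for $\boldsymbol C$ that has some learner. Let $0<q<p\le1$ and $r=1+\lfloor(1-p)/q\rfloor$. Then $\boldsymbol S$ has a $(p,q)$-learner if and only if $\boldsymbol C^{(r)}$ is empty.*

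**Proof.** First let $\boldsymbol C^{(r)}$ be empty. The classes $\boldsymbol C^{(i)}\setminus\boldsymbol C^{(i+1)}$, $i<r$, partition $\boldsymbol C$ and satisfy the tell-tale condition. Let $N_0,\dots,N_{r-1}$ be their learners from Claim 1 above, and let $M_0$ learn $\boldsymbol S$.

The new learner follows each $N_i$ with probability $q$, follows $M_0$ with probability $p-q$, and otherwise conjectures $\emptyset$. This is possible because $rq+p-q\le1$. Only one of the $N_i$ ever conjectures the target. So each curve has the form
$$q\,g(t)+(p-q)\,h(t),$$
where $g$ and $h$ take values in $[0,1]$ and tend to 1, and $g$ is nondecreasing. The limit is $p$. If the curve exceeds $p-\varepsilon$ at time $t$, then $q\,g(t)>q-\varepsilon$, so the curve stays above $q-\varepsilon$ from then on.

Conversely, suppose that $M$ is a $(p,q)$-learner and that $L_r\in\boldsymbol C^{(r)}$. Since $rq+p>1$, we can fix $0<\varepsilon<q$ with $r(q-\varepsilon)+p>1$. By Proposition 8, for every $L\in\boldsymbol C$, every nonempty open subset of $P(L)$ contains the open set of an anchor with $\beta=q-\varepsilon$.

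Let $O_r$ be such a set for $L_r$. Given $L_i\in\boldsymbol C^{(i)}$ and $O_i$, where $i>0$, choose a simple $\rho\in O_i$. Its support is not a tell-tale for $L_i$ in $\boldsymbol C^{(i-1)}$. So it is contained in some $L_{i-1}\in\boldsymbol C^{(i-1)}$ with $L_{i-1}\subsetneq L_i$. Choose the open set $O_{i-1}$ of such an anchor for $L_{i-1}$ inside $O_i\cap P(L_{i-1})$.

Now take $\mu\in\boldsymbol S_{L_0}\cap O_0$. It lies in all the $O_i$, so
$$\liminf_t\sum_{i=0}^r\pi_{L_i}(\mu,t)\ge p+r(q-\varepsilon)>1.$$
This is impossible, as the $L_i$ are distinct. □

No cofinite language has a tell-tale among the cofinite languages. So, for the regular and for the context-free languages, no $\boldsymbol C^{(r)}$ is empty. The families of Remark 4 therefore have no $(p,q)$-learner, however small $p$ and $q$ are.

## 4 Steady Learning by Machines

For arbitrary classes of r.e. languages, the tell-tale condition does not guarantee a computable learner. The two theorems of this section, which form our second main result, characterize the computable case. They need no effectiveness assumption on $\boldsymbol C$ or $\boldsymbol S$.

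**Theorem 13.** *Let $\boldsymbol S$ be a flexible family for $\boldsymbol C$. Then $\boldsymbol S$ has a computable steady learner if and only if $\boldsymbol C$ is* **BC***-learnable. In this case the learner can be chosen to be deterministic and to have nondecreasing curves on all sources for infinite members of $\boldsymbol C$.*

A text carries no reliable frequencies, so a learner from text has to invent distributions on its data and simulate the statistical learner on them. It cannot recognize an anchor. Even inside an anchor, the simulated learner may be right with only a small probability, so a majority vote does not help. We use two votes with different thresholds, which bound the target from above and from below. The rule for combining them adapts the construction of partially set-driven **BC**-learners in [13], which is credited there to Jain.

**Proof.** Consider the following statement.

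($*$) Some computable learner $M$ of $\boldsymbol S$ has an anchor for every $L\in\boldsymbol C$.

*Claim 1.* Each side of the asserted equivalence implies ($*$).

For a steady learner, this is Claim 3 in the proof of Theorem 9. So let $M$ be a **BC**-learner for $\boldsymbol C$, and let $L\in\boldsymbol C$. The curve of $M$ tends to 1 on every source for $L$; in particular, $M$ learns $\boldsymbol S$. Hence $P(L)$ is covered by the closed sets
$$F_s=\{\nu\in P(L):\pi_L(\nu,t)\ge1/2\text{ for all }t\ge s\}$$
together with the closed nowhere dense sets $\{\nu\in P(L):\nu(x)=0\}$, $x\in L$. By Baire's theorem some $F_s$ has nonempty interior. This gives an anchor.

*Claim 2.* If ($*$) holds, there is a deterministic computable learner $N$ with the following property. For every $L\in\boldsymbol C$ there are a finite set $D_L\subseteq L$ and a number $t_L$ such that
$$D_L\subseteq\mathrm{rng}(\sigma)\subseteq L\ \text{ and }\ |\sigma|\ge t_L\qquad\text{imply}\qquad W_{N(\sigma)}=L.\tag{4}$$

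A *candidate* is a tuple $a=(\rho,\eta,s,\varepsilon)$, where $\rho$ is simple, $\eta>0$ is rational, $s\in\mathbb N$ and $\varepsilon\in(0,1/2]$ is rational. It *fits* a set $D$ iff $\rho\in P(D)$. A *trial* for $a$ over $D$ is a pair $(\nu,t)$, where $\nu\in P(D)$ is simple, $d(\nu,\rho)<\eta$ and $t\ge s$. For such a trial put
$$U(a,\nu,t)=\{x:\Pr\nolimits_\nu[x\in W_{M(X[t])}]>\varepsilon/2\},$$
$$V(a,\nu,t)=\{x:\Pr\nolimits_\nu[x\in W_{M(X[t])}]>1-\varepsilon\}.$$
The probabilities can be approximated effectively from below. So these sets are r.e., uniformly in $a$, $\nu$ and $t$. For each $L\in\boldsymbol C$ we have the following two facts.

(i) Some candidate $a$ fits $L$ and satisfies $V(a,\nu,t)\subseteq L\subseteq U(a,\nu,t)$ for all its trials over $L$.

To see this, take an anchor for $L$. Shrink its open set to a ball with simple centre and rational radius, and decrease its bound to a rational $\varepsilon\le1/2$. In every trial over $L$, the set $L$ is conjectured with probability at least $\varepsilon$. So each member of $L$ is enumerated with probability at least $\varepsilon$, and each nonmember with probability at most $1-\varepsilon$.

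(ii) Every candidate $a$ that fits $L$ has a trial over $L$ with $U(a,\nu,t)=V(a,\nu,t)=L$.

By flexibility, some $\mu\in\boldsymbol S_L$ has $d(\mu,\rho)<\eta$. Choose $t\ge s$ with $\pi_L(\mu,t)>1-\varepsilon/2$. Both strict inequalities remain true when $\mu$ is replaced by a sufficiently close simple $\nu\in P(L)$. As $\varepsilon\le1/2$, the trial $(\nu,t)$ is as required.

Fix an effective list $a_0,a_1,\dots$ of the candidates and an effective coding of the trials. On input $\sigma$, the learner $N$ *considers* the candidates $a_i$, $i\le|\sigma|$, that fit $\mathrm{rng}(\sigma)$. For each of them it considers the trials over $\mathrm{rng}(\sigma)$ whose code is at most $|\sigma|$. It outputs an index for the set of all $x$ for which some considered $a_i$ satisfies both of the following:

(A) $x\in U(a_i,\nu,t)$ for every considered trial $(\nu,t)$ of $a_i$;

(B) every considered $a_j$ with $j\le i$ has a considered trial $(\nu,t)$ with $x\in V(a_j,\nu,t)$.

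This set is built from uniformly r.e. sets by finite unions and intersections, so $N$ is computable.

Given $L\in\boldsymbol C$, let $a_h$ be as in (i). For each $a_j$ with $j\le h$ that fits $L$, select a trial as in (ii). Let $D_L$ be the union of the supports of the distributions occurring in these candidates and trials. Let $t_L$ exceed $h$ and the codes of these trials. If $\sigma$ satisfies the premise of (4), then the considered candidates with $j\le h$ are exactly those that fit $L$, and their selected trials are considered too.

For $x\in L$, take $i=h$. Then (A) holds by (i), and (B) holds by the selected trials. For $x\notin L$, every considered $a_i$ with $i\le h$ violates (A) on its selected trial. Every considered $a_i$ with $i>h$ violates (B) at $j=h$, by (i). This proves (4).

*Claim 3.* Given $N$ as in Claim 2, there is a deterministic computable **BC**-learner $N'$ for $\boldsymbol C$ which makes no U-shapes on texts for infinite $L\in\boldsymbol C$ and at most $|L|$ U-shapes on texts for finite $L\in\boldsymbol C$.

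Call $\sigma$ *self-locking* iff $\mathrm{rng}(\sigma)\subseteq W_{N(\sigma)}$ and $W_{N(\sigma\tau)}=W_{N(\sigma)}$ for all strings $\tau$ over $W_{N(\sigma)}$. This is a $\Pi^0_2$ property. Write it as $(\forall y)(\exists z)\,R(\sigma,y,z)$ with $R$ decidable, and let
$$H(\sigma)=\{x\in W_{N(\sigma)}:(\forall y\le x)(\exists z)\,R(\sigma,y,z)\}.$$
These sets are uniformly r.e. The set $H(\sigma)$ equals $W_{N(\sigma)}$ if $\sigma$ is self-locking, and it is finite otherwise.

Call $\sigma$ *rich* iff $|H(\tau)|>|\tau|$ for every prefix $\tau$ of $\sigma$ with $\mathrm{rng}(\tau)=\mathrm{rng}(\sigma)$. This is an r.e. property. So there is a computable $N'$ with
$$W_{N'(\sigma)}=\begin{cases}\mathrm{rng}(\sigma)\cup H(\sigma)&\text{if $\sigma$ is rich,}\\ \mathrm{rng}(\sigma)&\text{otherwise.}\end{cases}$$
Let $T$ be a text for $L\in\boldsymbol C$.

Case 1. $L$ is infinite. By (4), almost all prefixes $\sigma$ of $T$ are self-locking and have $H(\sigma)=L$. Only finitely many prefixes share any given range, so almost all prefixes are rich. Hence $N'$ learns $L$ from $T$.

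Suppose that $N'$ conjectures $L$ on a prefix $\sigma$. Then $\sigma$ is rich and $H(\sigma)$ is infinite. So $\sigma$ is self-locking and $W_{N(\sigma)}=L$. Consequently every longer prefix $\sigma'$ is self-locking with $H(\sigma')=L$. It is also rich, because a prefix of $\sigma'$ with the same range either extends $\sigma$ or is a prefix of $\sigma$ with range $\mathrm{rng}(\sigma)$. Thus $N'$ conjectures $L$ on $\sigma'$.

Case 2. $L$ is finite. By (4), almost all prefixes $\sigma$ have $\mathrm{rng}(\sigma)=L$ and $H(\sigma)\subseteq L$. So $N'$ learns $L$ from $T$.

Suppose that $N'$ conjectures $L$ on a prefix $\sigma$ with $|\sigma|\ge|L|$. Then $\sigma$ is not rich, and so $\mathrm{rng}(\sigma)=L$. Longer prefixes have the same range and hence are not rich either. Thus every U-shape starts at a time less than $|L|$. This proves Claim 3.

By Remark 3, $N'$ is a steady learner of $\boldsymbol S$ with the additional properties stated in the theorem. So ($*$) implies both sides of the equivalence. □

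For Gold's original criterion we count changes of grammar instead of changes of language. A *revision* is a step at which the learner replaces an index for the target by a different index. A learner of $\boldsymbol S$ is *syntactically steady* iff, for every $L\in\boldsymbol C$, its expected number of revisions is bounded on $\boldsymbol S_L$.

**Theorem 14.** *Let $\boldsymbol S$ be a flexible family for $\boldsymbol C$. Then $\boldsymbol S$ has a computable syntactically steady learner if and only if $\boldsymbol C$ is* **EX***-learnable.*

**Proof.** Case and Moelius [10] strengthened [4, Theorem 20] as follows: every **EX**-learnable class has an **EX**-learner which, on texts for members of the class, never changes a correct index. This learner can be taken to be total [22]. It learns $\boldsymbol S$ and almost surely makes no revision.

Conversely, let $M$ be a computable syntactically steady learner of $\boldsymbol S$. Let $\chi(\nu,s,t)$ be the probability under $\nu$ that the outputs of $M$ at the times $s,\dots,t$ are not all equal. By (2), it is continuous in $\nu$.

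Consider pairs $(\rho,s)$ with $\rho$ simple and $s\ge1$. Such a pair is *stable for* $L$ iff $\rho\in P(L)$ and
$$\chi(\nu,s,t)\le1/8\quad\text{for all }t>s\text{ and all simple }\nu\in P(L)\text{ with }d(\nu,\rho)<1/(8s).\tag{5}$$

*Claim 1.* Every $L\in\boldsymbol C$ has a stable pair.

Suppose not, and let a nonempty open set $O\subseteq P(L)$ and a time $t_0$ be given. As $O$ meets $\boldsymbol S_L$, there is an $s>t_0$ such that the open set
$$O'=\{\nu\in O:\pi_L(\nu,s)>15/16\}$$
is nonempty. Choose a simple $\rho\in O'$ and $s'\ge s$ such that the ball of radius $1/(8s')$ around $\rho$ in $P(L)$ lies in $O'$. Since $(\rho,s')$ is not stable, there is a $t>s'$ for which the open set
$$O''=\{\nu\in O':\chi(\nu,s,t)>1/8\}$$
is nonempty. Under every distribution in $O''$, with probability more than $1/16$, the output at time $s$ is an index for $L$ and is changed by time $t$.

Repeat the argument with $O''$ and $t$ in place of $O$ and $t_0$. After $k$ rounds we have $k$ disjoint time intervals and a nonempty open set. On any member of $\boldsymbol S_L$ in this set, the expected number of revisions exceeds $k/16$. As $k$ is arbitrary, this contradicts syntactic steadiness.

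*Claim 2.* If $(\rho,s)$ is stable for $L\in\boldsymbol C$, then
$$L=\{x:\Pr\nolimits_\rho[x\in W_{M(X[s])}]>1/2\}.\tag{6}$$

Choose $\mu\in\boldsymbol S_L$ with $d(\mu,\rho)<1/(8s)$. By continuity, (5) also holds with $\mu$ in place of $\nu$. Hence $\pi_L(\mu,s)\ge\pi_L(\mu,t)-1/8$ for all $t>s$, and so $\pi_L(\mu,s)\ge7/8$. By (2), $\pi_L(\rho,s)\ge3/4$, which gives (6).

An index for the right-hand side of (6) can be computed from $(\rho,s)$. Moreover, the relation $\chi(\nu,s,t)>1/8$ is r.e. for simple $\nu$. On input $\sigma$, the new learner enumerates this relation for $|\sigma|$ steps. Among the first $|\sigma|$ pairs, it selects the first $(\rho,s)$ such that $\rho\in P(\mathrm{rng}(\sigma))$ and no violation of (5) with $\nu\in P(\mathrm{rng}(\sigma))$ has been found. It outputs the index belonging to this pair, or a default index if there is no such pair.

On a text for $L\in\boldsymbol C$, every stable pair is eligible from some point on, and every other pair is ineligible from some point on. By the two claims, the learner converges to an index for $L$. □

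## 5 The Power of Few U-Shapes

So far, unlearning has enlarged the set of learnable classes. We now show that it also saves examples, even for a finite class of finite languages. Such a class is learned without U-shapes by conjecturing the data seen so far, but that method can be exponentially slow.

Let $Q=\{0,1\}^n$, let $u$ be the uniform distribution on $Q$, and let $\delta_x$ be the point mass at $x$. One may think of $u$ as a productive rule and of the point masses as individually stored words.

**Definition 15.** *Let $m\ge n$ be an integer. A* rule-and-list source of size at most $m$ *is a probability distribution*
$$\mu=w\,u+\sum_{x\in D}w_x\delta_x,$$
*where $D\subseteq Q$, each $w_x\ge1/m$, and either $w=0$ or $w\ge1/m$. Let $\boldsymbol R_n$ be the family of these sources for all $m$.*

*Let $c$ be a positive integer. A learner has* exponent $c$ *on $\boldsymbol R_n$ iff, for all $m\ge n$ and all sources of size at most $m$, its curve is at least $1-1/m$ at all times $t\ge m^c$.*

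Here $|D|\le m$. The language of $\mu$ is $Q$ if $w>0$, and it is $D$ otherwise. Since $m$ is only an upper bound on the size, a learner with exponent $c$ errs with probability at most $\varepsilon$ after $\max(m,\lceil1/\varepsilon\rceil)^c$ examples. So an exponent independent of $n$ means polynomial sample complexity.

The next theorem is our third main result. Its upper bound limits the U-shapes on every single text, whereas its lower bound forces deep dips in the curve of any learner, randomized or not.

**Theorem 16.** *Let $n\ge8$, $k\ge0$ and $\lambda=(n/\log n)^{1/(2k+1)}$.*

*(a) There is a deterministic learner with exponent at most $24\lambda$ on $\boldsymbol R_n$ that makes at most $k$ U-shapes on every text for a nonempty subset of $Q$. Its running time is polynomial in $n$ and the number of examples.*

*(b) Every learner with exponent $c<\lambda/4$ on $\boldsymbol R_n$ has $k+1$ $(3/n)$-dips on some source for $Q$ in $\boldsymbol R_n$.*

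**Corollary 17.** *For $n\ge8$, the family $\boldsymbol R_n$ can be learned with exponent $34$ and at most $\lceil\log n\rceil$ U-shapes. Every learner with exponent $c$ on $\boldsymbol R_n$ has a curve on $\boldsymbol R_n$ whose number of $(3/n)$-dips is at least*
$$\frac{\log(n/\log n)}{2\log(4c)}-\frac12.$$

For the first assertion, note that $k=\lceil\log n\rceil$ gives $\lambda\le\sqrt2$. For the second, take the largest $k$ with $(4c)^{2k+1}<n/\log n$; if there is none, the bound is trivial.

**Proof of the theorem.** We begin with (a). Let $h=\lceil2\lambda\rceil$ and $s_i=n^{h^i}$ for $i\ge1$. Then $s_{i+1}=s_i^h$ and $s_{2k+1}\ge4^n$. After $t$ examples, the learner acts as follows.

- If $t\ge4^n$, it conjectures the set of all examples seen.
- If $t<4^n$ and $t<s_1$, it conjectures $\emptyset$.
- Otherwise let $s$ be the largest $s_i\le t$. If some word occurs among the first $s$ examples at least once but at most $s^{3/4}$ times, it conjectures $Q$. If not, it conjectures the set of these $s$ examples.

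This can be done in polynomial time. Taking rare words as a sign of a productive rule is a standard idea in corpus linguistics [3].

*Claim 1.* The learner makes at most $k$ U-shapes.

The initial conjecture $\emptyset$ is wrong. It is followed by at most $2k$ intervals on each of which the conjecture is constant. From time $4^n$ on, a correct conjecture is never given up. So every U-shape occurs at the end of one of these intervals, and two consecutive intervals cannot both end in one.

*Claim 2.* The learner has exponent $8h$, which is at most $24\lambda$.

Let $\mu$ have size at most $m$ and let $t\ge m^{8h}$.

Case 1. $t\ge4^n$. The language has at most $2^n\le\sqrt t$ words, each of probability at least $1/(m\sqrt t)$. The probability that one of them has not appeared is at most
$$\sqrt t\,e^{-\sqrt t/m}\le2m^2/\sqrt t\le1/m.$$

In the remaining cases $s_1\le t<4^n$. The number $s$ used by the learner satisfies $s^h>t$, so $m^8<s<4^n$.

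Case 2. $t<4^n$ and $w=0$. The number of occurrences of a given $x\in D$ among the first $s$ examples has mean at least $s/m\ge2s^{3/4}$. Its variance is at most its mean. By Chebyshev's inequality, it is at most $s^{3/4}$ with probability at most $4m/s$. So the learner conjectures $D$, except with probability at most $4m^2/s\le1/m$.

Case 3. $t<4^n$ and $w>0$. We have $|D|\le m<2^{n/4}$, so each example lies outside $D$ with probability at least $1/(2m)$. The probability that none of the first $s$ examples does is at most $e^{-s/(2m)}\le2m/s$.

Otherwise, let $x$ be the first example outside $D$. Since $\mu(x)\le2^{-n}\le s^{-1/2}$, the expected number of later occurrences of $x$ up to time $s$ is at most $\sqrt s$. If $x$ occurs more than $s^{3/4}$ times in all, there are at least $s^{3/4}/2$ later occurrences. By Markov's inequality, this has probability at most $2s^{-1/4}$. So the learner conjectures $Q$, except with probability at most
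$$2m/s+2s^{-1/4}\le2/m^7+2/m^2\le1/m.$$
This proves Claim 2 and part (a).

For (b), let $M$ have exponent $c<\lambda/4$. Put
$$m_j=n^{(4c)^j}\qquad\text{and}\qquad t_j=m_j^c.$$
Then $m_0=n$ and $m_{j+1}=t_j^4\ge8m_j$. The assumption on $c$ gives
$$m_{2k+1}<2^n.\tag{7}$$
We construct random sources $\mu_0,\dots,\mu_{2k+2}$, beginning with $\mu_0=u$. The rule is alternately imitated by a random list and put back with a small weight.

- If $j$ is even, let $r=t_j^3$ and choose new independent uniform words $y_1,\dots,y_r\in Q$. Obtain $\mu_{j+1}$ from $\mu_j$ by replacing its term $w\,u$ with $(w/r)\sum_{i=1}^r\delta_{y_i}$.
- If $j$ is odd, let $\mu_{j+1}=(1-t_j^{-2})\,\mu_j+t_j^{-2}\,u$.

*Claim 3.* Each $\mu_j$ has size at most $m_j$. Its language is $Q$ for even $j$ and a proper subset of $Q$ for odd $j$.

The size bound follows by induction. In a step from even $j$, the new weights are at least $1/(m_jt_j^3)\ge t_j^{-4}$, and merging equal words only increases weights. In a step from odd $j$, all weights are at least $\min(t_j^{-2},1/(2m_j))\ge t_j^{-4}$. The rule has positive weight exactly for even $j$. For odd $j$, the language has at most $m_j$ words, and $m_j<2^n$ by (7).

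*Claim 4.* Let $j\le2k+1$, and let the event $E$ depend only on the coins and the first $t_j$ examples. With $\mathbb E$ denoting expectation over the construction of the sources,
$$|\mathbb E\Pr\nolimits_{\mu_{j+1}}(E)-\mathbb E\Pr\nolimits_{\mu_j}(E)|\le1/m_j.$$

Condition on $\mu_j$. For odd $j$, the claim follows from (2), since $d(\mu_j,\mu_{j+1})\le t_j^{-2}$.

For even $j$, couple the two experiments. Decide in the same way, for each example, whether it comes from the old list or from the term of weight $w$. Use the same examples from the old list. For each remaining example, the experiment with $\mu_{j+1}$ draws a uniform position $i\le r$ and returns $y_i$. As long as no position is repeated, these words are independent and uniform, so the experiment with $\mu_j$ can use the same words. The probability of a repeated position is at most $t_j^2/r=1/t_j\le1/m_j$. This proves the claim.

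For even $j$, let $E_j$ be the event that $M$ does not conjecture $Q$ at time $t_j$. For odd $j$, let $E_j$ be the event that it does. Since $M$ has exponent $c$, Claim 3 gives $\Pr_{\mu_j}(E_j)\le1/m_j$ for every outcome of the construction. Let $\mu=\mu_{2k+2}$. Applying Claim 4 to the steps from $j$ onwards, we obtain
$$\mathbb E\Pr\nolimits_\mu(E_j)\le\frac1{m_j}+\sum_{i\ge j}\frac1{m_i}\le\frac{15}{7m_j}.$$
Therefore
$$\mathbb E\sum_{j=0}^{2k+2}\Pr\nolimits_\mu(E_j)\le\frac{15}{7}\cdot\frac{8}{7n}<\frac3n.$$
Fix an outcome of the construction for which the sum is below $3/n$. Then $\mu$ is a source for $Q$, and the times $t_0<\dots<t_{2k+2}$ witness $k+1$ $(3/n)$-dips. □

## 6 Summary, Discussion and Further Problems

The family of Remark 5 shows the effect of steadiness most clearly, because its learnability is never in question. The following corollary combines that remark with Theorems 9, 13 and 14.

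**Corollary 18.** *Let $\boldsymbol C$ be a class of nonempty r.e. languages, and let $\boldsymbol S$ consist of the sources from Remark 5 for members of $\boldsymbol C$. Then the two conditions in each row are equivalent.*

| $\boldsymbol S$ has a learner that is | $\boldsymbol C$ |
|---|---|
| computable | is arbitrary |
| steady | satisfies the tell-tale condition |
| computable and steady | is **BC**-learnable |
| computable and syntactically steady | is **EX**-learnable |

These results give two conditional answers to the question raised in [4].

First, suppose that a learner uses frequencies to acquire a class violating the tell-tale condition, and that it must tolerate arbitrary changes in the frequencies of finitely many sentences. Then it is U-shaped in some of the environments in which it succeeds. This holds whatever its internal design, so it covers Bayesian and simplicity-based learners that meet these conditions.

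Second, a learner that has to distinguish a productive rule from a list with polynomially many examples, in the sense of Definition 15, must be U-shaped for large $n$. This is so even though a slower learner need not be.

The scope of these conclusions should be kept in mind. They concern exact identification from independent examples. The sources that produce the dips depend on the learner. They may give very small probabilities to some sentences, and the dips may be far apart. In Theorem 16(b), the size of the source may be exponential in $n$ or larger. Density in Theorem 9 is a topological property and does not say that such sources are common in nature. In particular, nothing here shows that a given child must unlearn on a given corpus.

Several problems remain. We do not know the computable counterpart of Theorem 12, which may involve teams of **BC**-learners. It would also be interesting to find the trade-off corresponding to Theorem 16 for probabilistic finite automata, measured by the number of states and the least transition probability. Finally, one can put a prior on the sources and ask how likely $k$ dips must be for a learner whose sample complexity is close to optimal.

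## References

1. Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.
2. Dana Angluin. Identifying languages from stochastic examples. Technical Report YALEU/DCS/RR-614, Yale University, 1988.
3. Harald Baayen and Rochelle Lieber. Productivity and English derivation: a corpus-based study. *Linguistics*, 29:801–843, 1991.
4. Ganesh Baliga, John Case, Wolfgang Merkle, Frank Stephan and Rolf Wiehagen. When unlearning helps. *Information and Computation*, 206:694–709, 2008.
5. Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
6. Olivier Bousquet, Amit Daniely, Haim Kaplan, Yishay Mansour, Shay Moran and Uri Stemmer. Monotone learning. In *Proceedings of the 35th Conference on Learning Theory*, 2022.
7. Lorenzo Carlucci and John Case. On the necessity of U-shaped learning. *Topics in Cognitive Science*, 5:56–88, 2013.
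8. Lorenzo Carlucci, John Case, Sanjay Jain and Frank Stephan. Results on memory-limited U-shaped learning. *Information and Computation*, 205:1551–1573, 2007.
9. Lorenzo Carlucci, John Case, Sanjay Jain and Frank Stephan. Non-U-shaped vacillatory and team learning. *Journal of Computer and System Sciences*, 74:409–430, 2008.
10. John Case and Samuel Moelius. Optimal language learning from positive data. *Information and Computation*, 209:1293–1311, 2011.
11. Moses Charikar, Chirag Pabbaraju and Ambuj Tewari. A characterization of list language identification in the limit. arXiv preprint, 2025.
12. Amir Dembo and Yuval Peres. A topological criterion for hypothesis testing. *The Annals of Statistics*, 22:106–117, 1994.
13. Vanja Doskoč and Timo Kötzing. Cautious limit learning. In *Proceedings of the 31st International Conference on Algorithmic Learning Theory*, 2020.
14. Mark Fulk, Sanjay Jain and Daniel Osherson. Open problems in "Systems That Learn". *Journal of Computer and System Sciences*, 49:589–604, 1994.
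15. Konstantin Genin. *The Topology of Statistical Inquiry.* Ph.D. Thesis, Carnegie Mellon University, 2018.
16. Konstantin Genin and Kevin Kelly. The topology of statistical verifiability. In *Proceedings of TARK 2017*. arXiv:1707.09378.
17. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
18. James Horning. *A Study of Grammatical Inference.* Ph.D. Thesis, Stanford University, 1969.
19. Anne Hsu, Nick Chater and Paul Vitányi. Language learning from positive evidence, reconsidered: a simplicity-based approach. *Topics in Cognitive Science*, 5:35–55, 2013.
20. Alkis Kalavasis, Anay Mehrotra and Grigoris Velegkas. On the limits of language generation: trade-offs between hallucination and mode collapse. arXiv:2411.09642, 2024.
21. Kevin Kelly and Conor Mayo-Wilson. Causal conclusions that flip repeatedly and their justification. In *Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence*, 2010. arXiv:1203.3488.
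22. Timo Kötzing and Raphaela Palenta. A map of update constraints in inductive inference. arXiv:1404.7527, 2014.
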